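# Uniform Statistical Compressed Sensing of Known Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical compressed sensing (SCS) reconstructs a Gaussian signal from $\mathcal O(k)$ random measurements, with a mean square error within a constant factor of the best $k$-term linear approximation error. This guarantee concerns a model fixed before the sensing matrix is drawn. The number of measurements with which *one* matrix serves *all* the models in a basis is here determined up to absolute constants, for noiseless measurements and a decoder that knows the covariance. For $2\le k<N$ and $C_0\ge2$, the factor $C_0$ is attained for all Gaussians with a given PCA basis of $\mathbb R^N$, whatever their eigenvalues and the order of these, with
$$\Theta\!\left(k\,\frac{\log(C_0N)}{\log(C_0k)}\right)$$
measurements, and no matrix attains it with fewer. The same number suffices for all covariances generated by an arbitrary dictionary of $N$ atoms. Hence $\mathcal O(k)$ measurements are enough when $N$ is polynomial in $k$, whereas the restricted isometry property requires order $k\log(N/k)$. A phase transition is then established for a basis of size $N=k^{\beta+o(1)}$ and $M\sim Lk$ measurements, with $\beta,L>1$ fixed and $k\to\infty$. If $L>2\beta-1$, a Gaussian matrix attains the limiting factor $L/(L-1)$, which is optimal among all matrices. If $L<2\beta-1$, its factor grows as an explicit power of $k$. If $L<\beta-1/2$, the factor of every matrix diverges. For a single model, with $2\le k\le\theta M$ and fixed $\theta<1$ and $C_0>1/(1-\theta)$, the best worst-case failure probability of a random matrix with fewer rows than columns is shown to be $M^{-(1+o(1))(M-k)/2}$.

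## I. Introduction

In compressed sensing (CS), a signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where the encoder $\Phi$ has $M\ll N$ rows, and is estimated by a decoder $\Delta(y)$. Conventional CS relies on sparsity. Random matrices with $\mathcal O(k\log(N/k))$ rows have the restricted isometry property (RIP) of order $k$ [2], which leads to errors controlled by the best $k$-term approximation [5]. This many rows are necessary for the RIP [9], and also for stable recovery by a decoder that is told nothing about the signal [16].

Yu and Sapiro [19] proposed *statistical compressed sensing* (SCS), in which $x\sim\mathcal N(0,\Sigma)$ and the error is averaged over $x$. They observed that a Gaussian model orders its principal directions in advance, so that the RIP is needed on only $N/k$ subspaces. This *linear RIP* holds with $\mathcal O(k)$ rows, with failure probability at most $2Ne^{-cM}$. The mean square error (MSE) of SCS coincides with the squared Frobenius error of the randomized SVD of $\Sigma^{1/2}$. Its expectation over a Gaussian $\Phi$ is therefore at most $1+k/(M-k-1)$ times the best $k$-term linear approximation error [11], and Epperly and Webber [7] have recently found the exact minimax expectation. Related results cover low-rank Gaussian mixture models (GMMs) at vanishing noise [17], general priors [12], and estimation on a support given to the decoder [15].

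In these results the model, or a finite list of models, is fixed first and the matrix is drawn afterwards. A sensor, however, is built once, while the distribution of energy over frequencies or over dictionary atoms changes from one collection of signals to the next. Requiring the linear RIP for every ordering of the coefficients amounts to requiring the ordinary RIP. The analysis of [19] then returns to $k\log(N/k)$ measurements, and it is unclear whether knowing the model at the decoder saves anything.

The present paper shows that it does, and by how much. For a fixed error factor $C_0\ge2$ and $k\ge2$, the optimal number of measurements is of order $k\log N/\log k$. The $\mathcal O(k)$ rate of SCS thus holds uniformly over the models in a basis precisely when $N$ is polynomial in $k$. The reason is that the MSE depends on a sum over the inverse squared singular values of a submatrix of $\Phi$, whereas the RIP depends on the smallest singular value. A few singular values may be smaller than usual by a factor of nearly $\sqrt k$ without affecting the sum.

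Section II makes this quantitative for a single model. It finds the optimal failure probability of SCS to first order in the exponent, and this probability is superexponentially small in $M$.

Section III proves the main result, the order of the optimal number of measurements. The upper bound holds for arbitrary dictionaries, with no incoherence assumption. The lower bound holds for an orthonormal basis and every matrix.

Section IV considers a basis of polynomial size and $M$ proportional to $k$. It locates the exact threshold for Gaussian matrices, shows that their error factor above the threshold is asymptotically optimal, and shows that no matrix can lower the threshold by more than a factor of two.

Throughout, the measurements are real and noiseless, and the decoder knows $\Sigma$. For GMMs this corresponds to correct model selection. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The notation $\|\cdot\|$ stands for the Euclidean or the operator norm, $A^+$ for the pseudoinverse, and $P_V$ for the orthogonal projector on $V$.

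## II. Performance Bounds for a Single Gaussian Model

### A. Optimal Decoder

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. The best $k$-term linear approximation error is
$$\tau_k(\Sigma)=\sum_{j>k}\lambda_j .$$
The conditional mean of $x$ given $\Phi x$ is linear, so the smallest MSE over all decoders is
$$\operatorname{mse}(\Phi,\Sigma)=\min_{\Delta\in\mathbb R^{d\times M}}\operatorname{tr}\big[(I-\Delta\Phi)\Sigma(I-\Delta\Phi)^T\big].$$
The minimum is attained by the decoder $\Sigma\Phi^T(\Phi\Sigma\Phi^T)^+$ used in [19]. It depends on $\Phi$ only through its row space, and does not increase when that space is enlarged.

**Definition 1.** Let the columns of $U$ be an orthonormal basis of a subspace $V$ on which $\Phi$ is injective. For $R\succeq0$ with range in $V^\perp$, the *leakage* of $R$ into $V$ is
$$\Lambda(V,R)=\|(\Phi U)^+\Phi R^{1/2}\|_F^2 .$$

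The leakage is a linear function of $R$. The next lemma is the starting point of the upper and lower bounds. Its first part is the usual least-squares decomposition, as in [11].

**Lemma 1.**

(a) If $\Phi$ is injective on $V$ and $R=P_{V^\perp}\Sigma P_{V^\perp}$, then $\operatorname{mse}(\Phi,\Sigma)\le\operatorname{tr}R+\Lambda(V,R)$.

(b) If $\eta\ne0$ lies in the range of $\Sigma$ and $\Phi\eta=0$, then $\operatorname{mse}(\Phi,\Sigma)\ge\|\eta\|^2/(\eta^T\Sigma^+\eta)$.

*Proof.* For (a), take $\Delta=U(\Phi U)^+$ and write $z=P_{V^\perp}x$. The error is $z-U(\Phi U)^+\Phi z$, and its two terms are orthogonal.

For (b), the Cauchy–Schwarz inequality gives $\Sigma\succeq\eta\eta^T/(\eta^T\Sigma^+\eta)$. Moreover, $(I-\Delta\Phi)\eta=\eta$ for every $\Delta$. ∎

### B. From Gaussian Matrices to Small Leakage

Let $G$ be an $M\times n$ Gaussian matrix, $M-n\ge4$, with singular values $s_1\ge\dots\ge s_n$. Four standard facts will be used.

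- **(G1)** If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\Pr(F>\mathbb EF+\ell\sqrt{2h})\le e^{-h}$ for $h>0$ [6].
- **(G2)** $\Pr(s_n\le\sqrt M-\sqrt n-t)\le e^{-t^2/2}$ for $t>0$ [6].
- **(G3)** $\mathbb E\|G^+\|_F^2=n/(M-n-1)$ [11, Appendix A].
- **(G4)** $\Pr\big(\|G^+\|\ge t\,e\sqrt M/(M-n+1)\big)\le t^{-(M-n+1)}$ for $t\ge1$ [4], [11, Appendix A]. For $n=1$ this follows from the chi-square Chernoff bound.

**Lemma 2.** For each $\theta\in(0,1)$ there is a constant $A_\theta$ with the following property. Let $\Phi$ be an $M\times d$ Gaussian matrix. Fix a subspace $V$ of dimension $n\le\min(\theta M,M-4)$, a matrix $R\succeq0$ with range in $V^\perp$, and $h\ge1$. With probability at least $1-4e^{-h}$,
$$\sqrt{\Lambda(V,R)}\le\sqrt{\frac{n\operatorname{tr}R}{M-n-1}}+A_\theta\,e^{h/(M-n)}\sqrt{\frac hM\Big(\|R\|+\frac{\operatorname{tr}R}{M}\Big)} .\tag{1}$$

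*Proof.* Assume $n\ge1$ and put $G=\Phi U$. The symbol $\lesssim$ hides constants depending only on $\theta$. Let $b=(1-\sqrt\theta)\sqrt M/4$, and define
$$f(G)=\Big(\sum_i\max(s_i,b)^{-2}\Big)^{1/2},\qquad g(G)=\Big(\sum_i(2b-s_i)_+^2\Big)^{1/2}.$$
At most $g^2/b^2$ singular values are smaller than $b$. Therefore
$$\|G^+\|_F\le f+\frac gb\,\|G^+\| .\tag{2}$$

By Mirsky's inequality, the vector of singular values is 1-Lipschitz for the Frobenius norm. Hence $f$ is $b^{-2}$-Lipschitz and $g$ is 1-Lipschitz. Fact (G3) gives $\mathbb Ef\le\sqrt{n/(M-n-1)}$. Since $\sqrt M-\sqrt n\ge4b$, fact (G2) gives
$$\mathbb Eg^2\le4b^2n\Pr(s_n<2b)\le4b^2Me^{-2b^2}\lesssim1 .$$
Apply (G1) to $f$ and to $g$, and (G4) with $t=e^{h/(M-n)}$. With probability at least $1-3e^{-h}$,
$$f-\sqrt{\frac n{M-n-1}}\lesssim\frac{\sqrt h}{M},\qquad g\lesssim\sqrt h,\qquad\|G^+\|\lesssim\frac{e^{h/(M-n)}}{\sqrt M}.\tag{3}$$
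Inserting (3) in (2) yields
$$\|G^+\|_F-\sqrt{\frac n{M-n-1}}\lesssim e^{h/(M-n)}\frac{\sqrt h}{M}.\tag{4}$$

As the range of $R$ is orthogonal to $V$, the matrix $\Phi R^{1/2}$ is independent of $G$, and has the law of $ZR^{1/2}$ with $Z$ Gaussian. Given $G$, the function $Z\mapsto\|G^+ZR^{1/2}\|_F$ has mean at most $\|G^+\|_F\sqrt{\operatorname{tr}R}$ and Lipschitz constant $\|G^+\|\,\|R\|^{1/2}$. By (G1), outside a further event of probability $e^{-h}$,
$$\sqrt{\Lambda(V,R)}\le\|G^+\|_F\sqrt{\operatorname{tr}R}+\|G^+\|\sqrt{2h\|R\|}.$$
Together with (3) and (4), this proves (1). ∎

In (1), the large factor $e^{h/(M-n)}$ affects only $\|R\|$ and $\operatorname{tr}R/M$. Both are much smaller than $\operatorname{tr}R$ when $R$ is spread over many directions. The role of the smallest singular values in the upper tail of $\|G^+\|_F^2$ has also been studied by Zhu and Lu [20], in the setting of ridgeless regression.

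### C. Optimal Failure Probability

For a random $M\times d$ matrix $\Phi$, define the worst-case failure probability
$$p(\Phi)=\sup_{\Sigma\succeq0}\Pr\big(\operatorname{mse}(\Phi,\Sigma)>C_0\tau_k(\Sigma)\big).$$

**Theorem 1.** Fix $\theta\in(0,1)$ and $C_0>1/(1-\theta)$. Let $2\le k\le\theta M$ and $d>M$.

(a) A Gaussian matrix has $p(\Phi)\le M^{-(1-o(1))(M-k)/2}$ as $M\to\infty$, uniformly in $k$ and $d$.

(b) Every random matrix has $p(\Phi)\ge[C_0(M-k+1)]^{-(M-k+1)/2}$.

*Proof.* (a) Let $r=\lceil M/\log M\rceil$, $n=k+r$ and $\tau=\tau_k(\Sigma)$. For large $M$ we have $n\le(1+\theta)M/2$. Take for $V$ the span of the first $n$ eigenvectors of $\Sigma$. Then $R=P_{V^\perp}\Sigma P_{V^\perp}$ satisfies $\operatorname{tr}R\le\tau$ and $\|R\|=\lambda_{n+1}\le\tau/r$. Apply Lemma 2 with
$$h=\frac{M-n}{2}\log\frac{M}{\log^3M}=(1-o(1))\frac{M-k}2\log M .$$
The square of the last term of (1) is $\mathcal O(\tau/\log M)$. By Lemma 1(a), with probability at least $1-4e^{-h}$,
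$$\operatorname{mse}(\Phi,\Sigma)\le\Big(1+\frac{\theta}{1-\theta}+o(1)\Big)\tau\le C_0\tau .$$

(b) Work in the span $\mathbb R^{M+1}$ of the first $M+1$ coordinates, where $\Phi$ has a unit null vector $\eta$. Let $V$ be a uniformly distributed $k$-dimensional subspace of $\mathbb R^{M+1}$, independent of $\Phi$. Let $W$ be its orthogonal complement in $\mathbb R^{M+1}$, of dimension $q=M-k+1$. For $t>C_0q$, the covariance $\Sigma=tP_V+P_W$ has $\tau_k(\Sigma)=q$, and Lemma 1(b) gives
$$\operatorname{mse}(\Phi,\Sigma)\ge\big(\|P_W\eta\|^2+1/t\big)^{-1}.$$
Failure thus occurs whenever $\|P_W\eta\|^2<u$, where $u=1/(C_0q)-1/t$.

The variable $\|P_W\eta\|^2$ has the law $\mathrm{Beta}(q/2,k/2)$. Since $k\ge2$, it is stochastically smaller than $\mathrm{Beta}(q/2,1)$, so this event has probability at least $u^{q/2}$. Some fixed $V$ gives at least the same probability over $\Phi$. Letting $t\to\infty$ concludes the proof. ∎

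The two exponents agree to first order. In comparison, when $C_0$ is fixed and $M$ is proportional to $k$, the deviation bounds of [11], [18] decay only exponentially in $M$, as does the bound for the linear RIP in [19].

Theorem 1 also separates the two ensembles that are treated together in [19]. The first two columns of a Bernoulli matrix coincide with probability $2^{-M}$. The model $\Sigma=\operatorname{diag}(1,1,0,\dots,0)$ then has positive MSE and $\tau_k(\Sigma)=0$. Bernoulli matrices thus have $p(\Phi)\ge2^{-M}$, and do not reach the optimal rate.

## III. Performance Bounds for All Gaussian Models in a Dictionary

From now on the matrix is fixed first, and the model may depend on it.

**Definition 2.** Let $\Psi=[\psi_1,\dots,\psi_N]\in\mathbb R^{d\times N}$ be a dictionary. The *uniform instance optimality constant* $C_k(\Phi,\Psi)$ is the smallest $C$ such that
$$\operatorname{mse}(\Phi,\Psi S\Psi^T)\le C\,\tau_k(\Psi S\Psi^T)\qquad\text{for all diagonal }S\succeq0 .$$
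It is infinite if there is no such $C$. We write $C_k(\Phi)=C_k(\Phi,I_N)$.

These are the models $x=\Psi a$ with independent centered Gaussian coefficients. The benchmark is the best $k$-dimensional subspace for each model, which need not be spanned by atoms. If $\Psi$ is an orthonormal basis, then $C_k(\Phi,\Psi)=C_k(\Phi\Psi)$, so all orthonormal bases are equivalent.

### A. From Instance Optimality to Null Space Properties

**Lemma 3.** Let $\Phi$ be an $M\times N$ matrix with $C_k(\Phi)\le C<\infty$, and let $\Pi$ be the projector on its row space.

(a) If $\Phi\eta=0$ and $|K|\le k$, then $\|\eta\|\le\sqrt C\,\|\eta_{K^c}\|_1$. In particular, any $k$ columns of $\Phi$ are linearly independent.

(b) Every $k$-sparse unit vector $a$ satisfies $C\ge(\|\Pi a\|^{-2}-1)/N$.

*Proof.* (a) Let $S$ have diagonal entries $t>0$ on $K$ and $|\eta_j|$ for $j\notin K$. Then $\eta$ lies in the range of $S$, and $\tau_k(S)\le\|\eta_{K^c}\|_1$. Lemma 1(b) gives
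$$\|\eta\|^2\le C\|\eta_{K^c}\|_1\big(\|\eta_K\|^2/t+\|\eta_{K^c}\|_1\big),$$
and we let $t\to\infty$.

(b) Let $K$ be the support of $a$, and let $\eta=a-\Pi a$. Take $S$ equal to $t$ on $K$ and to $1$ elsewhere, so that $\tau_k(S)\le N$. The same argument gives
$$1-\|\Pi a\|^2=\|\eta\|^2\le CN\|\eta_{K^c}\|^2\le CN\|\Pi a\|^2 .\qquad∎$$

### B. From a Model to a Few Atoms

The principal subspaces of $\Psi S\Psi^T$ vary continuously with $S$. The next lemma replaces them by finitely many subspaces, while keeping the residual small and spread out. Its greedy step uses the trace identity behind randomly pivoted Cholesky [3].

**Lemma 4.** Let $\Sigma=\Psi S\Psi^T$ with $S\succeq0$ diagonal, and let $\tau=\tau_k(\Sigma)$. There is a subspace $V$, spanned by at most $6k$ atoms, such that $R=P_{V^\perp}\Sigma P_{V^\perp}$ satisfies
$$\operatorname{tr}R\le\frac43\tau,\qquad\operatorname{tr}R^2\le\frac{4\tau^2}{3k}.$$

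*Proof.* Guruswami and Sinop [10, Theorem 1.1] show that, for any matrix $X$ and any $r\ge k$, some subspace $V$ spanned by at most $r$ columns of $X$ satisfies
$$\|P_{V^\perp}X\|_F^2\le\frac{r+1}{r+1-k}\,\tau_k(XX^T).$$
With $X=\Psi S^{1/2}$ and $r=4k$ we obtain $\operatorname{tr}R\le4\tau/3$. If $\tau=0$, this proves the lemma.

Otherwise, let $w_j$ be the columns of $P_{V^\perp}X$, so that $R=\sum_jw_jw_j^T$. Adding to $V$ an atom with $w_j\ne0$ lowers $\operatorname{tr}R$ by $w_j^TRw_j/\|w_j\|^2$. The average of these decrements, with weights $\|w_j\|^2/\operatorname{tr}R$, equals $\operatorname{tr}R^2/\operatorname{tr}R$. As long as $\operatorname{tr}R^2>(\tau/k)\operatorname{tr}R$, we can therefore add an atom that lowers the trace by more than $\tau/k$. This can happen fewer than $4k/3$ times. When the process stops, both inequalities hold. ∎

### C. Optimal Number of Measurements

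**Theorem 2.** There is an absolute constant $B$ such that the following holds for all $2\le k<N$ and $C_0\ge2$.

(a) Let $\Psi$ be any dictionary of $N$ atoms, in any dimension. If
$$M\ge B\,k\,\frac{\log(C_0N)}{\log(C_0k)},$$
then a Gaussian matrix with $M$ rows satisfies $C_k(\Phi,\Psi)\le C_0$ with probability at least $1-4N^{-2k}$.

(b) Every $M\times N$ matrix with $C_k(\Phi)\le C_0$ satisfies
$$M\ge\frac1{11}\,k\,\frac{\log(C_0N)}{\log(C_0k)}.$$

*Proof.* (a) Take $B\ge132$, so that in particular $M\ge50k$. For a subspace $V$ spanned by at most $6k$ atoms, and for $\psi_j\notin V$, put $u_j=P_{V^\perp}\psi_j/\|P_{V^\perp}\psi_j\|$. Consider all the pairs
$$\Big(V,\ \frac1k\sum_{i=1}^ku_{j_i}u_{j_i}^T\Big).\tag{5}$$
They do not depend on $S$. Since $N\ge3$, there are at most $(N+1)^{7k}\le N^{9k}$ of them. Apply Lemma 2 with $\theta=1/2$ and $h=11k\log N$, and write $A=A_{1/2}$. With probability at least $1-4N^{-2k}$, the matrix $\Phi$ is injective on each such $V$, and (1) holds for all the pairs (5). Fix such a $\Phi$.

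Let $\Sigma=\Psi S\Psi^T$ be arbitrary, and take $V$, $R$ and $\tau$ from Lemma 4. If $R=0$, the MSE is zero. Otherwise, we express $R$ as an average of multiples of the matrices in (5), following Maurey's empirical method [14]. Draw $j_1,\dots,j_k$ independently, with probabilities $S_{jj}\|P_{V^\perp}\psi_j\|^2/\operatorname{tr}R$, and set
$$\widehat R=\frac{\operatorname{tr}R}{k}\sum_{i=1}^ku_{j_i}u_{j_i}^T .$$
Then $\mathbb E\widehat R=R$ and $\operatorname{tr}\widehat R=\operatorname{tr}R$. Furthermore,
$$\big(\mathbb E\|\widehat R\|\big)^2\le\mathbb E\operatorname{tr}\widehat R^2=\frac{(\operatorname{tr}R)^2}{k}+\Big(1-\frac1k\Big)\operatorname{tr}R^2\le\frac{4\tau^2}{k}.\tag{6}$$

By homogeneity, (1) holds for every realization of $\widehat R$. Put $\xi=h/M$. As $n=\dim V\le6k$, we have $n/(M-n-1)\le6/43$ and $2h/(M-n)\le3\xi$. Squaring (1) gives
$$\Lambda(V,\widehat R)\le\frac{12}{43}\operatorname{tr}R+2A^2\xi e^{3\xi}\Big(\|\widehat R\|+\frac{\operatorname{tr}R}{M}\Big).$$
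The leakage is linear, so $\Lambda(V,R)=\mathbb E\Lambda(V,\widehat R)$. Using Lemma 1(a), (6), $\operatorname{tr}R/M\le\tau/\sqrt k$ and $\frac43\cdot\frac{55}{43}<\frac74$, we obtain
$$\operatorname{mse}(\Phi,\Sigma)\le\Big(\frac74+\frac{6A^2\xi e^{3\xi}}{\sqrt k}\Big)\tau .\tag{7}$$

Let $\zeta=11/B\le1/12$. The assumption on $M$ implies $\xi\le\zeta\log(C_0k)$. Since $\log z\le4z^{1/4}$, it follows that $\xi e^{3\xi}\le4\zeta\sqrt{C_0k}$. The factor in (7) is thus at most $7/4+24A^2\zeta\sqrt{C_0}$. For $B$ large enough, this is at most $7/4+C_0/8\le C_0$.

(b) We adapt the packing argument of Foucart, Pajor, Rauhut and Ullrich [8]. Equip the range of $\Phi$ with the norm
$$\|y\|_*=\min\{\|z\|_1:\Phi z=y\}.$$
If $a$ is $k$-sparse and $\Phi z=\Phi a$, then Lemma 3(a), applied to $a-z$, gives $\|a\|\le\|a-z\|+\|z\|\le2\sqrt{C_0}\|z\|_1$. Hence
$$\|\Phi a\|_*\ge\frac{\|a\|}{2\sqrt{C_0}}\qquad\text{for all $k$-sparse }a.\tag{8}$$

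Let $m=\lfloor k/2\rfloor$. By [8, Lemma 2.3], there are at least $(N/4m)^{m/2}$ subsets of $\{1,\dots,N\}$ of size $m$ whose pairwise intersections have fewer than $m/2$ elements. The images under $\Phi$ of their indicator vectors lie in the $\|\cdot\|_*$-ball of radius $m$. By (8), their mutual distances exceed $\sqrt m/(2\sqrt{C_0})$. Comparing volumes in dimension at most $M$ yields
$$(N/4m)^{m/2}\le\big(1+4\sqrt{C_0m}\big)^M\le(C_0k)^{3M/2},$$
where the last step uses $C_0k\ge4$. Since $k/3\le m\le k/2$, we get
$$9M\log(C_0k)\ge k\log(N/2k),$$
an inequality that is trivial when $N<2k$. Lemma 3(a) also gives $M\ge k$, so that
$$\tfrac32M\log(C_0k)\ge k\log(2C_0k).$$
Adding the last two inequalities proves (b). ∎

For example, if $N=k^{10}$, one matrix with $\mathcal O(k)$ rows serves all the models in a basis within a factor 2, although a matrix with the RIP needs order $k\log k$ rows. Conversely, if $\log N/\log k\to\infty$, no matrix with $\mathcal O(k)$ rows has a bounded factor. Since the decoder is linear, part (a) holds for any centered distribution with covariance $\Psi S\Psi^T$.

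## IV. Phase Transition with $\mathcal O(k)$ Measurements

This section sharpens Theorem 2 for an orthonormal basis, in the regime
$$k\to\infty,\qquad\frac{\log N}{\log k}\to\beta,\qquad\frac Mk\to L,\qquad\text{with }\beta,L\in(1,\infty)\text{ fixed}.\tag{9}$$

### A. Bounds for Any Sensing Matrix

In this subsection we may assume $C_k(\Phi)<\infty$, so that any $k$ columns are independent. Enlarging the row space if necessary, we may also replace $\Phi$ by any nonzero multiple of a matrix $Q$ with $M$ orthonormal rows.

The first bound uses a spectrum with two levels, as in [7]. Here the eigenvectors cannot be rotated, and only the positions of the large eigenvalues are randomized.

**Proposition 1.** For $1\le k\le M<N$, every $M\times N$ matrix satisfies
$$C_k(\Phi)\ge\frac{N-M}{N-k}\cdot\frac{M+1}{M-k+1}.$$

*Proof.* Let the columns of $Z$ be an orthonormal basis of the null space of $Q$. For $S\succ0$, the conditional covariance of $x$ given $Qx$ is $Z(Z^TS^{-1}Z)^{-1}Z^T$. Take $S$ equal to $t\ge1$ on a set $K$ of size $k$ and to $1$ elsewhere, so that $\tau_k(S)=N-k$.

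Let $Z_K$ consist of the rows of $Z$, and $Q_K$ of the columns of $Q$, indexed by $K$. Then $I-Z_KZ_K^T=Q_K^TQ_K$. As $t\to\infty$, the MSE tends to
$$\operatorname{tr}(I-Z_K^TZ_K)^{-1}=N-M-k+\operatorname{tr}(Q_K^TQ_K)^{-1}.\tag{10}$$

Each diagonal entry of $(Q_K^TQ_K)^{-1}$ is the inverse squared distance from one column of $Q_K$ to the span of the other $k-1$. Since $QQ^T=I$, the squared distances from all the columns of $Q$ to such a span add up to $M-k+1$. Their mean over the remaining $N-k+1$ columns is $(M-k+1)/(N-k+1)$. By Jensen's inequality, the average of (10) over all $K$ is at least
$$N-M-k+k\,\frac{N-k+1}{M-k+1}=\frac{(N-M)(M+1)}{M-k+1}.\qquad∎$$

The second bound packs tubes around subspaces, in place of the balls used in Theorem 2(b).

**Proposition 2.** In the regime (9), every sequence of matrices satisfies
$$\liminf\frac{\log C_k(\Phi)}{\log k}\ge\frac{2(\beta-1)}{2L-1}-1 .$$

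*Proof.* By Proposition 1, we may assume that the right side is positive. Take $\Phi=\sqrt{N/M}\,Q$. Its squared column norms add up to $N$, so at least $N/2$ columns have squared norm at most 2. Only these columns will be used. Fix a small $\varepsilon>0$, and let $m=\lfloor k/2\rfloor$.

Given an $m$-set $K$, at most $2^m(eN/\varepsilon m)^{\varepsilon m}$ of the $m$-sets $K'$ satisfy $|K\setminus K'|<\varepsilon m$. A greedy selection therefore gives a family of at least
$$J=\frac{(N/2m)^m}{2^m(eN/\varepsilon m)^{\varepsilon m}}=\exp\Big[\Big(\frac{(1-\varepsilon)(\beta-1)}2+o(1)\Big)k\log k\Big]$$
sets of size $m$, with $|K\setminus K'|\ge\varepsilon m$ for distinct members.

Call $a\in\mathbb R^K$ *spread* if at most $\varepsilon m/2$ of its $m$ entries are smaller than $\varepsilon/(8\sqrt m)$ in absolute value. Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. We claim that
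$$F_K=\{\Phi a:\ a\in\mathbb R^K\text{ is spread},\ \|\Phi a\|\le3\}$$
has $m$-dimensional volume at least $\omega_m/2$.

To see this, let $b$ be uniform in the ellipsoid $\{b\in\mathbb R^K:\|\Phi b\|\le1\}$, and let $u$ be independent and uniform in $[-m^{-1/2},m^{-1/2}]^K$. Each entry of $b+u$ is smaller than $\varepsilon/(8\sqrt m)$ in absolute value with probability at most $\varepsilon/8$. By Markov's inequality, $b+u$ is spread with probability at least $3/4$. Also $\mathbb E\|\Phi u\|^2\le2/3$, so $\|\Phi u\|\le2$ with probability at least $5/6$. Both events hold with probability greater than $1/2$. Hence, for some fixed $u$ with $\|\Phi u\|\le2$, the vector $b+u$ is spread for at least half of the $b$. Since $\Phi b$ is uniform in an $m$-dimensional unit ball, the claim follows.

Define $s$ by $s^{M-m}=4^{M+1}/J$. Then
$$s=k^{-(1-\varepsilon)(\beta-1)/(2L-1)+o(1)},$$
and $s\le1$ for large $k$. Thicken each $F_K$ by a ball of radius $s$ in the orthogonal complement of $\Phi(\mathbb R^K)$. The resulting tube lies in the ball of radius 4 of $\mathbb R^M$, and its volume is at least
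$$\tfrac12\omega_m\omega_{M-m}s^{M-m}\ge\tfrac12\omega_Ms^{M-m}.$$
These volumes add up to at least $2\cdot4^M\omega_M$, so two tubes intersect. We obtain spread vectors $a\in\mathbb R^K$ and $a'\in\mathbb R^{K'}$, with $K\ne K'$, such that $\|\Phi(a-a')\|\le2s$.

The difference $a-a'$ is $k$-sparse, and its entries in $K\setminus K'$ give $\|a-a'\|^2\ge\varepsilon^3/128$. Since $\|\Pi v\|^2=(M/N)\|\Phi v\|^2$ for every $v$, Lemma 3(b) yields
$$C_k(\Phi)\ge\frac{\varepsilon^3}{512Ms^2}-\frac1N .$$
Letting $k\to\infty$ and then $\varepsilon\to0$ proves the proposition. ∎

### B. Bounds for Gaussian Matrices

Put
$$\gamma=\frac{2(\beta-1)}{L-1}-1 .$$
This exponent is negative exactly when $L>2\beta-1$.

**Proposition 3.** In the regime (9), with probability tending to one, a Gaussian matrix satisfies
$$C_k(\Phi)\le1+\Big((L-1)^{-1/2}+o(1)+k^{\gamma/2+o(1)}\Big)^2 .$$

*Proof.* Let $r=\lceil k/\log k\rceil$ and $n=k+r$. Given a diagonal $S$, let $K$ index its $n$ largest entries, and let $R$ be the restriction of $S$ to $K^c$. The entries of $R$ are at most $\tau_k(S)/r$, and they add up to at most $\tau_k(S)$. The leakage $\Lambda(\mathbb R^K,R)$ is a linear combination of these entries with nonnegative coefficients. It is thus at most $\tau_k(S)/r$ times the sum of the $r$ largest coefficients. Lemma 1(a) gives
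$$C_k(\Phi)\le1+\max_{K,T}\Lambda\big(\mathbb R^K,P_{\mathbb R^T}/r\big),$$
where $K$ and $T$ range over disjoint sets of sizes $n$ and $r$.

Apply Lemma 2 to each of these pairs, with a fixed $\theta\in(1/L,1)$ and
$$h=k+\log\Big[\binom Nn\binom Nr\Big]=(\beta-1+o(1))\,k\log k .$$
All the bounds hold together with probability at least $1-4e^{-k}$. The first term of (1) tends to $(L-1)^{-1/2}$. In the second term,
$$e^{h/(M-n)}=k^{(\beta-1)/(L-1)+o(1)},\qquad\frac hM\Big(\frac1r+\frac1M\Big)=k^{-1+o(1)},$$
so this term is $k^{\gamma/2+o(1)}$. ∎

The converse requires a sparse vector that is nearly annihilated by $\Phi$. Bah and Tanner [1] bound the smallest sparse singular value of a Gaussian matrix from below, and a bound in the opposite direction is needed here. It follows from a second moment calculation of the kind used for spiked Wishart models [13].

**Proposition 4.** In the regime (9), if $\gamma>0$, then for every $\gamma'<\gamma$ a Gaussian matrix satisfies $C_k(\Phi)\ge k^{\gamma'}$ with probability tending to one.

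*Proof.* Fix $\varepsilon\in(0,1/2)$, and let $t=k^{2(1-2\varepsilon)(\beta-1)/(L-1)}$. Define a law $\nu$ on $k$-sparse unit vectors as follows. Choose a uniform support $K$ of size $k$, and then a uniform point $a$ in the part of the unit sphere of $\mathbb R^K$ where
$$\frac1{2\sqrt k}\le|a_i|\le\frac2{\sqrt k}\qquad\text{for all }i\in K.$$
This part has relative measure at least $4^{-k}$. Indeed, it contains $g/\|g\|$ whenever all $|g_i|$ lie in $[1,2]$, and a standard normal variable has $\Pr(1\le|g_i|\le2)>1/4$.

Let $X=\int e^{-t\|\Phi a\|^2/2}\,d\nu(a)$. Gaussian integration gives
$$\mathbb EX=(1+t)^{-M/2},\qquad\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb EW,\qquad W=(1-\kappa^2\rho^2)^{-M/2}.$$
Here $\kappa=t/(1+t)$ and $\rho=\langle a,a'\rangle$, with $a,a'$ independent of law $\nu$ and supported on $K,K'$. We show that $\mathbb EW\to1$ by splitting according to the overlap $j=|K\cap K'|$. For fixed $v\in(0,1)$,
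$$\Pr(j\ge vk)\le2^k(k/N)^{vk}=\exp\big[-(v(\beta-1)-o(1))\,k\log k\big].\tag{11}$$

*Large overlap, $j>(1-\varepsilon)k$.* Condition on $a$ and $K'$. Let $u$ be the inner product of $a'$ with the normalized restriction of $a$ to $K'$, so that $|\rho|\le|u|$. The quantity $1-\kappa^2\rho^2$ is at least $1/(1+t)$, and also at least $1-u^2$. Hence
$$W\le(1+t)^{(M-k+3)/2}(1-u^2)^{-(k-3)/2}.$$
A coordinate of a uniform point on the sphere of $\mathbb R^k$ has density at most $\sqrt k\,(1-u^2)^{(k-3)/2}$ on $[-1,1]$. The conditional mean of $W$ is therefore at most
$$2\sqrt k\,4^k(1+t)^{(M-k+3)/2}=\exp\big[((1-2\varepsilon)(\beta-1)+o(1))\,k\log k\big].$$
By (11) with $v=1-\varepsilon$, this case contributes $o(1)$ to $\mathbb EW$.

*Intermediate overlap.* If $j\le(1-\varepsilon)k$, then $a$ has squared norm at least $\varepsilon/4$ outside $K'$. Thus $\rho^2\le1-\varepsilon/4$, and
$$W\le\exp(2M\rho^2/\varepsilon).\tag{12}$$
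For any fixed small $\delta>0$, the range $\delta k<j\le(1-\varepsilon)k$ contributes at most $e^{2M/\varepsilon}\Pr(j>\delta k)$, which is $o(1)$ by (11).

*Small overlap, $j\le\delta k$.* Given the supports and the absolute values of the entries, $\rho$ is a weighted sum of independent signs, with variance $\sigma^2\le16\delta/k$. Such a sum satisfies $\mathbb Ee^{z\rho^2}\le(1-2z\sigma^2)^{-1/2}$ when $0\le2z\sigma^2<1$. By (12), this case contributes at most $(1-64\delta M/(\varepsilon k))^{-1/2}$.

Since $W\ge1$, letting $k\to\infty$ and then $\delta\to0$ gives $\mathbb EW\to1$. By Chebyshev's inequality, $X\ge\mathbb EX/2$ with probability tending to one. On this event, some $k$-sparse unit vector $a$ satisfies
$$\|\Phi a\|^2\le\frac{M\log(1+t)+2\log2}{t}=\frac{k^{1+o(1)}}t .$$
As $M=o(N)$, fact (G2) applied to $\Phi^T$ shows that $\Phi\Phi^T\succeq(N/2)I$ with probability tending to one. Then $\|\Pi a\|^2\le2\|\Phi a\|^2/N$, and Lemma 3(b) gives
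$$C_k(\Phi)\ge t\,k^{-1-o(1)}-1/N.$$
It remains to take $\varepsilon$ small enough. ∎

Propositions 1–4 together give the final theorem.

**Theorem 3.** Assume (9).

(a) If $L>2\beta-1$, a Gaussian matrix satisfies $C_k(\Phi)\to L/(L-1)$ in probability. The infimum of $C_k$ over all $M\times N$ matrices has the same limit.

(b) If $L<2\beta-1$, a Gaussian matrix satisfies, in probability,
$$\frac{\log C_k(\Phi)}{\log k}\to\frac{2(\beta-1)}{L-1}-1>0 .$$

(c) If $L<\beta-1/2$, the infimum of $C_k$ over all $M\times N$ matrices is at least $k^{2(\beta-1)/(2L-1)-1-o(1)}$, and tends to infinity.

The value $L/(L-1)$ is also the limit of the minimax expected factor for a single model chosen before the matrix [7]. Above the threshold, serving all the models in a basis at once thus costs nothing asymptotically. For $N=k^2$, a Gaussian matrix with $4k$ rows has limiting factor $4/3$, while one with $2k$ rows has factor $k^{1+o(1)}$. The transition occurs at $3k$ rows.

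## V. Conclusion

The limits of SCS with a fixed sensing matrix have been studied, for noiseless measurements and a decoder that knows the Gaussian model. For $k\ge2$ and $C_0\ge2$, serving all the models in a basis takes $\Theta(k\log(C_0N)/\log(C_0k))$ measurements, and the same number suffices for any dictionary of $N$ atoms. For a basis of size $k^{\beta+o(1)}$ with $\beta>1$, Gaussian matrices have a sharp threshold at $(2\beta-1)k$ measurements, above which their error factor is asymptotically optimal. The leakage bound behind these results also gives the optimal failure exponent for a single model.

The exact threshold over all matrices remains open. Theorem 3 places it between $\max(1,\beta-\frac12)\,k$ and $(2\beta-1)k$. It is also open whether explicit matrices, or Bernoulli matrices, attain the order in Theorem 2. The union bound used here does not carry over to the latter, because their worst-case failure probability for a single model is at least $2^{-M}$.
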